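# Optimal Preconditioning of Message Passing Algorithms for Recovering Block Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a block sparse signal from a Gaussian matrix whose blocks of columns are multiplied by known gain matrices with singular values in $[1,\kappa]$. For $\kappa=1$, Taeb, Maleki, Studer, and Baraniuk showed that approximate message passing (AMP) and group LASSO have the same worst-case phase transition under strong undersampling. We determine, to first order, the best worst-case phase transition of AMP over all gains and denoisers as a function of $\kappa$. For fixed $\kappa$ and strong undersampling, it exceeds that of the best weighted group LASSO by the factor $1+2\log\kappa$. For fixed undersampling and block size $B\ge2$, its distance to the information theoretic limit is $\kappa^{-1/\log(B/(B-1))+o(1)}$. This rate is attained by amplifying one random direction in each block, whereas the best allocation of one power per block gives only $\exp(-(1+o(1))\sqrt{2B\log\kappa})$. For $B\ge3$, letting the gains vary across rows does not improve the exponent.

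## 1. Introduction

In compressed sensing one observes $\mathbf y=A\mathbf x$, where $A$ is an $n\times N$ matrix with $n<N$, and seeks a vector $\mathbf x$ with $k$ nonzero entries. The signal is *block sparse* if these entries fill blocks of a common size $B$. When the dimensions grow with $\delta=n/N$ and $\rho=k/n$ fixed, a recovery algorithm typically succeeds below a curve $\rho(\delta)$, called its phase transition (PT). The information theoretic limit is $\rho=1$ [1].

Two standard algorithms are group LASSO [2] and approximate message passing (AMP) [3]. For i.i.d. Gaussian matrices, Donoho, Johnstone, and Montanari [4] showed that AMP approaches $\rho=1$ as $B\to\infty$. Taeb, Maleki, Studer, and Baraniuk [5] showed that a fixed block size behaves differently. As $\delta\to0$, the best denoiser facing the least favorable signal has PT $B/(2\log(1/\delta))$ to first order, which is also the PT of group LASSO.

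The least favorable signal in [5] has all its nonzero blocks on one sphere. Multiplying each block by its own invertible matrix preserves block sparsity but destroys the sphere. A designer can apply such matrices at random by absorbing them into $A$, at the price of a larger condition number. This raises a question: *how much does a condition number $\kappa$ improve the worst-case PT, and which matrices use it best?*

The idea that unequal powers help an iterative decoder is classical in multiuser detection [6] and in sparse superposition codes [7, 8, 9], where the signal amplitudes are known. Our scalar construction is a variant of the exponential power allocation used for those codes. Zhao and Dai [10] allocated column powers for nonuniformly sparse signals, and Takeuchi [11] studied the threshold of Bayesian AMP for a known amplitude distribution at sublinear sparsity. Spatial coupling [12, 13] reaches the information theoretic limit, but the guarantee in [13] assumes a known signal distribution and is not uniform over sparse signals. These works do not determine the best worst-case PT at a given condition number.

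In this paper, we find this PT to first order, with matching upper and lower bounds. For $B\ge2$, allocating one power per block turns out to be far from optimal. To come within $g$ of $\rho=1$, it needs a condition number that is superpolynomial in $1/g$. A gain that amplifies one random direction in each block needs only $g^{-\log(B/(B-1))+o(1)}$, and no gain achieves a smaller exponent.

## 2. Background

### 2.1. Notation

Boldface letters denote full vectors, plain letters denote single blocks, and $|\cdot|$ is the Euclidean norm. The letter $z$ denotes a standard Gaussian vector. The block size $B$ is fixed, and $N=MB$.

The blocks $x_1,\dots,x_M$ are i.i.d. Each is zero with probability $1-\epsilon$ and is drawn from $G$ with probability $\epsilon=\rho\delta$. Here $G$ is any distribution on $\mathbb R^B$ with finite second moment, and it may have an atom at zero. The measurement matrix is
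$$
A=A_0\,\mathrm{diag}(D_1,\dots,D_M),\qquad I\preceq D_j\preceq\kappa I,
$$
where $A_0$ has i.i.d. $N(0,1/n)$ entries. The *gains* $D_j$ are i.i.d. symmetric $B\times B$ matrices, independent of $A_0$ and $\mathbf x$, and known to the decoder. Symmetry is no restriction, because the orthogonal factor in a polar decomposition can be absorbed into $A_0$. A gain is *scalar* if it is a multiple of $I$. We write $\theta_j=D_jx_j$, so that $\mathbf y=A_0\boldsymbol\theta$.

### 2.2. Group LASSO and approximate message passing (AMP)

A *weighted group LASSO* minimizes $\sum_j|\Omega(D_j)x_j|$ subject to $\mathbf y=A\mathbf x$. Here $\Omega$ is any measurable $B\times B$ matrix function such that $\Omega$ and $\Omega^{-1}$ are bounded.

AMP starts from $\boldsymbol\theta^0=0$ and iterates
$$
\boldsymbol\theta^{t+1}=\eta(\boldsymbol\theta^t+A_0^{T}\mathbf r^t),\qquad \mathbf r^t=\mathbf y-A_0\boldsymbol\theta^t+\mathbf c^t,
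$$
where $\mathbf c^t$ is the Onsager correction. The denoiser $\eta$ acts on each block separately and may depend on the gain of that block and on the current noise level $\sigma_t$. The *state evolution* (SE) is
$$
\sigma_0^2=\frac{\mathbb E|\theta|^2}{B\delta},\qquad
\sigma_{t+1}^2=\frac1{B\delta}\,\mathbb E\big|\eta(\theta+\sigma_tz;D,\sigma_t)-\theta\big|^2. \tag{2.1}
$$
If the denoisers are Lipschitz, uniformly in $D$, then $|\boldsymbol\theta^t-\boldsymbol\theta|^2/n\to\sigma_t^2$ in probability for each $t$ [14, Theorem 1 and Section 7]. The denoisers constructed below have this property. Since $D\succeq I$, the error in $\mathbf x$ is at most the error in $\boldsymbol\theta$.

### 2.3. Phase transition

As in [4, 5], we say that AMP *succeeds* if $\sigma_t\to0$. A value $\rho\in(0,1)$ is *achievable* if one gain distribution and one denoiser succeed for every $G$. Let $\rho^*(\delta,\kappa)$ be the supremum of the achievable values, and let $\rho^{\rm s}(\delta,\kappa)$ be the same supremum for scalar gains. The maximin PT studied in [5] is $\rho^*(\delta,1)$.

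We define $\rho^{\rm L}(\delta,\kappa)$ in the same way for weighted group LASSO, optimizing over the gains and $\Omega$. Success then means that $\mathbf x$ is the unique minimizer with probability tending to one.

## 3. Main results

For $d\in\{1,B\}$, define
$$
\Lambda=\log\frac1{\delta(1-\rho)},\qquad v_d=\log\frac{B}{B-d\rho},\qquad
\Phi_d(\delta,\rho)=\frac{v_d\,(2\Lambda-v_d)}{d}.
$$
We have $\Lambda-v_d\ge\log(1/\delta)$, and $\Phi_d(\delta,\cdot)$ increases continuously from $0$ to $\infty$ on $(0,1)$.

**Theorem 3.1.** *Fix $\delta_0<1$. As $\kappa/\delta\to\infty$ with $\delta\le\delta_0$ and $\kappa\ge1$,*
$$
\Phi_1\big(\delta,\rho^*(\delta,\kappa)\big)\sim1+2\log\kappa,\qquad
\Phi_B\big(\delta,\rho^{\rm s}(\delta,\kappa)\big)\sim1+2\log\kappa .
$$
*The same relations hold if the denoiser, but not the gain distribution, may depend on $G$.*

The theorem becomes explicit in three regimes.

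**Corollary 3.2.** *(i) For fixed $\kappa$ and $\delta\to0$,*
$$
\rho^*\sim\rho^{\rm s}\sim(1+2\log\kappa)\,\frac{B}{2\log(1/\delta)}.
$$
*(ii) For $\kappa=\delta^{-a}$ with $a>0$ fixed and $\delta\to0$,*
$$
\rho^*\to\min\{1,\,B(1-e^{-a})\},\qquad \rho^{\rm s}\to1-e^{-aB}.
$$
*(iii) For fixed $\delta$ and $\kappa\to\infty$,*
$$
1-\rho^*=\kappa^{-1/\log\frac{B}{B-1}+o(1)}\quad(B\ge2),\qquad
1-\rho^{\rm s}=e^{-(1+o(1))\sqrt{2B\log\kappa}} .
$$

The case $\kappa=1$ of (i) is Theorem 3.1 of [5]. By (ii), matrix gains with $B\ge2$ reach the information theoretic limit exactly when $a\ge\log\frac B{B-1}$, and scalar gains reach it for no finite $a$.

The reason for the difference can be described informally. AMP can afford a risk of $B/\rho$ per nonzero block, and it detects the blocks in decreasing order of their effective size. With a scalar gain, each detected block contributes risk $B$, so almost nothing is left for the last blocks when $\rho$ is near one. If only one direction is amplified, a detected block contributes risk $1$. Its other $B-1$ coordinates can be ignored until nearly the whole support has been found.

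Group LASSO does not benefit from the gains to first order.

**Theorem 3.3.** *As $\delta\to0$, we have $\rho^{\rm L}(\delta,\kappa)\sim B/(2\log(1/\delta))$, uniformly in $\kappa\ge1$.*

Finally, we let the gains depend on the row, as in spatial coupling. Split the rows into finitely many classes with proportions $\pi_i>0$. Each block draws a tuple $(W_i)_i$ with $I\preceq W_i\preceq\kappa^2I$, and the rows in class $i$ use the gain $W_i^{1/2}$. Let $\mathcal E(\Sigma)$ be the error covariance of the posterior mean of a block $x$ given $\Sigma^{1/2}x+z$. The SE of Bayesian AMP [13], written for matrix gains, is $\phi^{t+1}=\Psi(\phi^t)$, where
$$
\Psi(\phi)_i=\frac{\mathbb E\,\mathrm{tr}\,[W_i\,\mathcal E(\Sigma(\phi))]}{B\delta},\qquad
\Sigma(\phi)=\sum_i\frac{\pi_iW_i}{\phi_i}, \tag{3.1}
$$
started from $\Sigma=0$. For this model we take $\phi^t\to0$ as the definition of success. Let $\rho^{\rm c}(\delta,\kappa)$ be the supremum of the $\rho<1$ for which some such design succeeds for every $G$.

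**Theorem 3.4.** *For $B\ge3$, fixed $\delta$, and $\kappa\to\infty$,*
$$
1-\rho^{\rm c}(\delta,\kappa)=\kappa^{-1/\log\frac B{B-1}+o(1)}.
$$

All of these results concern noiseless measurements, with $N\to\infty$ taken first. The upper bounds in Theorems 3.1 and 3.4 concern AMP and not arbitrary decoders. We do not determine $\rho^{\rm c}$ for $B\le2$.

## 4. Proofs of the main results

We begin with Theorem 3.3, whose proof is independent of the rest. Throughout, $\alpha>0$ is a small parameter, and $C$ denotes constants that depend only on $B$ and $\delta_0$. "Large" means larger than a constant that depends only on $\alpha$, $B$, and $\delta_0$.

### 4.1. Proof of Theorem 3.3

Taking $D=\Omega=I$ gives ordinary group LASSO, whose PT is asymptotic to $B/(2\log(1/\delta))$ [5, Theorem 3.2]. This proves the lower bound.

For the upper bound, let $G$ be the point mass at the first basis vector $e_1$, and restrict the minimization to vectors whose blocks are multiples of $e_1$. After rescaling the variables, this is a weighted $\ell_1$ problem with an $n\times M$ i.i.d. Gaussian matrix. Its weights $\omega_j=|\Omega(D_j)e_1|/|D_je_1|$ are bounded, i.i.d., and independent of the support. Success of the original program implies success of the restricted one.

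Let $\mathcal C$ be the closed descent cone of the weighted $\ell_1$ norm at the signal, and let $\Delta=\mathbb E_{\mathbf z}|\mathrm{Proj}_{\mathcal C}\mathbf z|^2$. By [15, Theorem II], the success probability is at most $p$ if $n\le\Delta-\sqrt{8M\log(4/p)}$.

Choose $\tau$ with $\mathbb P(|z_1|>\tau)=\epsilon/\alpha$. Put $h_j=-1$ on the support and $h_j=\alpha\,\mathrm{sign}(z_j)1\{|z_j|>\tau\}$ off it. By the law of large numbers, the directional derivative of the norm along $\mathbf h$, divided by $M$, tends to $-\epsilon^2\,\mathbb E\omega_1<0$. Hence $\mathbf h\in\mathcal C$ with probability tending to one. In the same limit,
$$
\langle\mathbf z,\mathbf h\rangle/M\ge(1-\epsilon)\epsilon\tau,\qquad |\mathbf h|^2/M\le(1+\alpha)\epsilon .
$$
Since $|\mathrm{Proj}_{\mathcal C}\mathbf z|\ge\langle\mathbf z,\mathbf h\rangle/|\mathbf h|$ when $\mathbf h\in\mathcal C$, success requires $B\delta\ge(1-\epsilon)^2\epsilon\tau^2/(1+\alpha)$. As $\epsilon\le\delta$, we have $\tau^2\ge(2-o(1))\log(1/\delta)$. Letting $\alpha\to0$ completes the proof. ∎

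### 4.2. Proof of Theorem 3.1

We write $d=1$ for general gains and $d=B$ for scalar gains. Set
$$
v=v_d,\qquad T=2\log\kappa,\qquad g=\frac{1-\rho}{\rho},\qquad c=\frac{B}{d\rho}-1 .
$$
Then $g\epsilon=\delta-\epsilon=e^{-\Lambda}$, $e^v=1+1/c$, and $d\,\Phi_d=\Lambda^2-(\Lambda-v)^2$.

#### 4.2.1. Reduction to denoising

We use two consequences of (2.1). First, consider a denoiser of the form $\sigma\eta_D(y/\sigma)$, and let $\bar R(x)=\mathbb E|\eta_D(Dx+z)-Dx|^2$, averaged over $D$ and $z$. If
$$
(1-\epsilon)\bar R(0)+\epsilon\sup_x\bar R(x)<B\delta, \tag{4.1}
$$
then $\sigma_t\to0$ geometrically, at a rate that does not depend on $G$.

Second, let $\mathrm{mmse}(G)=\mathbb E|\theta-\mathbb E[\theta\mid\theta+z,D]|^2$. The minimum mean square error is nondecreasing in the noise level. So if $\mathrm{mmse}(G)\ge B\delta$, induction gives $\sigma_t\ge1$ for all $t$, whatever the denoiser. Success for every $G$, even with a denoiser that depends on $G$, therefore requires
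$$
\mathrm{mmse}(G)<B\delta\quad\text{for all }G. \tag{4.2}
$$

#### 4.2.2. Least favorable signals

We use signals with two scales: a fraction $1-q$ of the nonzero blocks is very large, and the rest lie in a thin shell.

Let $\xi$ be a random vector in the span of the first $d$ coordinates. We take its density there to be smooth, supported in $\{1-\alpha\le|\xi|^2\le1\}$, and with Fisher information matrix of finite trace $J$. For $q\in(0,1]$ and $u\in\mathbb R$, put
$$
\lambda=\frac{1-\epsilon}{q\epsilon},\qquad \ell=2(1-\alpha)\log\lambda,\qquad G=(1-q)\,N(0,sI)+q\,H_u, \tag{4.3}
$$
where $\lambda$ will be large and $H_u$ is the distribution of $\sqrt{\ell e^{-u}}\,\xi$. For an estimator $\eta$, write $R(\theta)=\mathbb E|\eta(\theta+z)-\theta|^2$. Define
$$
b_u(D)=\inf_\eta\big\{\lambda R(0)+\mathbb E_{x\sim H_u}R(Dx)\big\},\qquad S=\log|De_1|^2\in[0,T].
$$

**Lemma 4.1.** *For large $\lambda$, we have $b_u(D)\ge d-Je^{u-S}/\ell$. If $S\le u$, we also have $b_u(D)\ge(1-\alpha)^2\ell e^{S-u}$.*

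*Proof.* For either value of $d$, the restriction of $D$ to the first $d$ coordinates is $e^{S/2}$ times an isometry. So $Dx$ lies in a $d$-dimensional subspace and has Fisher information $J'=Je^{u-S}/\ell$ there. The van Trees inequality [16] bounds its Bayes risk below by $d^2/(d+J')\ge d-J'$.

The second bound is the two-point argument for nearly black objects [17]. Minimizing pointwise over $\eta(y)$ gives, with $Z\sim N(0,1)$,
$$
\lambda R(0)+R(\theta)\ge|\theta|^2\,\mathbb E\Big[\big(1+\lambda^{-1}e^{|\theta|^2/2+|\theta|Z}\big)^{-1}\Big].
$$
If $|\theta|^2\le\ell$, then $\lambda^{-1}e^{|\theta|^2/2+|\theta|Z}\le\exp(-\alpha\log\lambda+|Z|\sqrt{2\log\lambda})$. The expectation is then at least $1-\alpha$ for large $\lambda$. When $S\le u$, we have $(1-\alpha)\ell e^{S-u}\le|Dx|^2\le\ell$, and we average over $x$. ∎

For a random variable $S\in[0,T]$ with distribution function $F$, define
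$$
a(u)=\mathbb E[e^{S-u};S\le u],\qquad \beta(u)=\mathbb E[e^{u-S};S>u],\qquad f(u)=\mathbb E(1-e^{S-u})_+ .
$$
Then $f=F-a$ is Lipschitz, $f'=a$ almost everywhere, $f(0)=0$, and $f(\infty)=1$. For $u\ge T$ we have $a(u)=1-f(u)$.

**Lemma 4.2.** *Let $c_0>0$ and let $\ell$ be large. If*
$$
(1-4\alpha)\,\ell\,a(u)\le d\,(c_0+F(u))+\frac{2J}{\ell}\,\beta(u)\quad\text{for all }u, \tag{4.4}
$$
*then $a(u)\le(1+C\alpha)\,d\,(c_0+f(u))/\ell$ for all $u$.*

*Proof.* Put $Y=c_0+f$ and $Y^*(u)=\sup_{t\ge0}e^{-t/2}Y(u+t)$, which is finite. For $S>u$,
$$
\int_0^\infty e^{-t}(1-e^{S-u-t})_+\,dt=\tfrac12e^{u-S}.
$$
Hence $\beta(u)\le2\int_0^\infty e^{-t}f(u+t)\,dt\le4Y^*(u)$, and (4.4) gives
$$
\big((1-4\alpha)\ell-d\big)\,a\le dY+\frac{8J}{\ell}\,Y^*. \tag{4.5}
$$
For large $\ell$, this implies $a\le Y^*/4$. Since $Y^*(u+t)\le e^{t/2}Y^*(u)$, integration gives $Y(u+t)\le Y(u)+\frac12e^{t/2}Y^*(u)$. Thus $Y^*\le2Y$. Substituting this in (4.5) proves the lemma. ∎

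**Proposition 4.3.** *If $\Lambda$ is large and (4.2) holds, then $\Phi_d\le(1+C\alpha)(1+T)$.*

*Proof.* Apply (4.2) to the distribution (4.3). Since $D\succeq I$, every estimator has average risk at least $Bs/(1+s)$ on the Gaussian component. Thus
$$
B\delta>\epsilon(1-q)\frac{Bs}{1+s}+\epsilon q\,\mathbb E\,b_u(D).
$$
Letting $s\to\infty$ gives $\mathbb E\,b_u(D)\le B(1+g/q)$. Use the second bound of Lemma 4.1 on $\{S\le u\}$ and the first on $\{S>u\}$. This gives (4.4) with
$$
c_0=\frac{B-d+Bg/q}{d}=c+\frac{Bg}{d}\Big(\frac1q-1\Big).
$$
So the conclusion of Lemma 4.2 holds for all $u$ and for every $q$ that makes $\lambda$ large.

We now choose $q$ as a function of $u$. Define
$$
V(u)=\Lambda+\log\frac{c+f(u)}{c+1},\qquad \frac1q=1+\frac{\alpha d\,(c+f(u))}{Bg}.
$$
Then $c_0+f(u)=(1+\alpha)(c+f(u))$. Since $g\epsilon=e^{-\Lambda}$ and $d/B\ge1/(c+1)$, we also have $\lambda\ge(1-\delta_0)\alpha e^{V(u)}$. Hence there are a large constant $V_0$ and a number $\gamma=(1+C\alpha)d$ such that
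$$
\frac{a(u)}{c+f(u)}\le\frac{\gamma}{2V(u)}\qquad\text{whenever }V(u)\ge V_0. \tag{4.6}
$$
The left side equals $V'(u)$ almost everywhere, and $V$ is nondecreasing with $V(0)=\Lambda-v$. Integrating gives
$$
V(T)^2\le\max\{\Lambda-v,V_0\}^2+\gamma T .
$$

For $u\ge T$ we have $\Lambda-V(u)=\log\big(1+a(u)/(c+f(u))\big)$. By (4.6), this is at most $\gamma/(2V(u))$ if $V(u)\ge V_0$. For large $\Lambda$, it follows that $V(u)\ne V_0$ for all $u\ge T$. Since $V$ is continuous and tends to $\Lambda$, we get $V(T)>V_0$. Therefore $\Lambda^2\le V(T)^2+\gamma+\gamma^2/(4V_0^2)$, and
$$
\Lambda^2-\max\{\Lambda-v,V_0\}^2\le(1+C\alpha)\,d\,(1+T).
$$
The left side equals $d\,\Phi_d$ if $\Lambda-v\ge V_0$. Otherwise it is at least $(1-\alpha)\Lambda^2\ge(1-\alpha)\,d\,\Phi_d$. ∎

#### 4.2.3. Scalar gains

Let $\chi(t)=\min\{1,t_+\}$. On $\mathbb R^d$, define a Lipschitz version of block hard thresholding by
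$$
\eta_V(y)=\chi(|y|-\tau)\,y,\qquad \tau^2=\frac{2(1+2\alpha)V}{(1-\alpha)^2},\qquad \ell_V=(1+\alpha)^2\tau^2 .
$$
Let $R_V$ be its risk. Writing $\chi=\chi(|\theta+z|-\tau)$, convexity gives
$$
|\eta_V(\theta+z)-\theta|^2\le\chi|z|^2+(1-\chi)|\theta|^2. \tag{4.7}
$$

**Lemma 4.4.** *For large $V$, we have $R_V(\theta)\le e^{-(1+\alpha)V}+(1+\alpha)|\theta|^2$ for all $\theta$. If $|\theta|^2\ge\ell_V$, then $R_V(\theta)\le d+\ell_V/|\theta|^2$.*

*Proof.* If $|\theta|\le\alpha\tau$, then $\chi>0$ forces $|z|^2>2(1+2\alpha)V$, so $\mathbb E\chi|z|^2\le e^{-(1+\alpha)V}$. If $|\theta|>\alpha\tau$, then $\mathbb E\chi|z|^2\le d\le\alpha|\theta|^2$. Together with (4.7), this gives the first bound.

If $|\theta|\ge(1+\alpha)\tau$, then $\chi<1$ forces $|z|\ge\alpha|\theta|/3$. This event has probability at most $|\theta|^{-4}$, which gives the second bound. ∎

The next lemma constructs the gain profile. Weaker blocks receive lower thresholds.

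**Lemma 4.5.** *Let $c'=(1-\alpha)c$ and let $\Lambda$ be large. There is a random pair $(w,V)$, with $w\ge1$ and $V\le2\Lambda$ a function of $w$, such that:*

*(a) $1+\log w\le\max\{1,(1+C\alpha)\Phi_d\}$;*

*(b) $\mathbb ER_V(0)\le\alpha^3e^{-\Lambda}$;*

*(c) $\mathbb ER_V(\sqrt w\,x)\le\alpha^3e^{-\Lambda}+d(1+c')$ for all $x\in\mathbb R^d$.*

*Proof.* Let $V_0$ be a large constant. Define $\gamma$ by $(1+\alpha)\gamma\,\ell_V/(2V)=(1-\alpha)d$. This number does not depend on $V$, and $(1-C\alpha)d\le\gamma\le d$. For $u\ge0$, put
$$
V_1=\max\{\Lambda-v,V_0\},\quad \varrho=\frac{\gamma}{2V_1},\quad V(u)=\sqrt{V_1^2+\gamma u},\quad Y(u)=\frac{c'\,e^{V(u)-V_1}}{1-\varrho}.
$$
Let $U\ge0$ have distribution function $F(u)=\min\{1,Y(u)-c'\}$ for $u\ge0$, and let $T'$ be the largest point of its support. Set $V=V(U)$ and $w=e^UV/V_1$. As $w$ is strictly increasing in $U$, it determines $V$.

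*Proof of (a).* If $T'=0$, then $w=1$ and $V=V_1\le2\Lambda$. Otherwise let $v'=\log(1+1/c')\le v/(1-\alpha)$. Then $V(T')-V_1=v'+\log(1-\varrho)\le v'-\varrho$, which implies $V\le2\Lambda$. Moreover,
$$
\gamma T'=V(T')^2-V_1^2\le(v'-\varrho)(2V_1+v')\le v'(2V_1+v')-\gamma .
$$
We have $2V_1+v\le2\Lambda-v+2V_0$ and $2\Lambda-v\ge\Lambda$. Hence $1+T'\le(1+C\alpha)\Phi_d$. Finally, $\log w\le T'+\frac12\log(1+\gamma T'/V_1^2)\le(1+\alpha)T'$.

*Proof of (b).* By Lemma 4.4, it suffices to bound $R_0=\mathbb Ee^{-(1+\alpha)V}$. The atom of $U$ at zero has mass at most $Y(0)\le2c$, and $dF=Y\,dV$ on $(0,T')$. Hence
$$
R_0\le e^{-(1+\alpha)V_1}\min\{1,\,2c\,(1+1/\alpha)\}.
$$
Since $e^{-V_1}\le(1+1/c)e^{-\Lambda}$, we obtain $R_0\le(8/\alpha)e^{-\alpha V_0}e^{-\Lambda}\le\alpha^3e^{-\Lambda}$.

*Proof of (c).* For $x\ne0$, define $u$ by $|x|^2=\ell_{V_1}e^{-u}$. Then $w|x|^2=\ell_Ve^{U-u}$, and Lemma 4.4 gives
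$$
\mathbb ER_V(\sqrt w\,x)\le R_0+(1+\alpha)\,\mathbb E[\ell_Ve^{U-u};U\le u]+d(1-F(u))+\mathbb E[e^{u-U};U>u]. \tag{4.8}
$$
By construction, $2V_1F(0)\le\gamma(c'+F(0))$, and $2VF'=\gamma(c'+F)$ on $(0,T')$. So for $u\ge0$,
$$
\mathbb E[2Ve^{U-u};U\le u]\le\gamma\,(c'+F(u))\Big(e^{-u}+\int_0^ue^{t-u}dt\Big)=\gamma\,(c'+F(u)).
$$
For $u<0$ the left side vanishes. Thus the second term of (4.8) is at most $(1-\alpha)d(c'+F(u))$.

The function $\log(c'+F)$ jumps by at most $-\log(1-\varrho)$ at zero and has slope at most $\varrho$ elsewhere. So the last term of (4.8) is
$$
\int_0^\infty e^{-t}\big(F(u+t)-F(u)\big)dt\le\big((1-\varrho)^{-2}-1\big)(c'+F(u))\le\alpha\,(c'+F(u)).
$$
Adding the terms proves (c). ∎

Take $d=B$, $D=\sqrt w\,I$, and $\eta_D=\eta_V$. The left side of (4.1) is then at most
$$
\alpha^3e^{-\Lambda}+\epsilon B(1+c')=B\delta-(\alpha B-\alpha^3)e^{-\Lambda}<B\delta .
$$
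We conclude that, for large $\Lambda$,
$$
1+T\ge(1+C\alpha)\Phi_B\quad\Longrightarrow\quad\rho\text{ is achievable with scalar gains.} \tag{4.9}
$$

#### 4.2.4. Gains that amplify one direction

The amplified direction may be nearly orthogonal to the signal block. In the construction below, this adds a risk of order $\Lambda^{-4}$, while the available margin can be of order $e^{-\Lambda}$. We cancel the extra risk by Stein shrinkage [18]. Uniform improvement by shrinkage is impossible for $B=2$. However, a logarithmic cutoff, familiar from the link between admissibility and recurrence [19], makes the penalty exponentially small.

**Lemma 4.6.** *Let $B\ge2$ and $\Lambda\ge1$. There is a Lipschitz map $\psi:\mathbb R^B\to\mathbb R^B$ with $|\psi|\le1$ such that $Q=|\psi|^2+2\,\mathrm{div}\,\psi$ satisfies $Q\le e^{-2\Lambda}$ almost everywhere and $Q(y)\le-\Lambda^{-3}/20$ for $|y|<5\Lambda$.*

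*Proof.* Let $r_0=5\Lambda$, $h_0=1/(2\Lambda)$, and $\psi(y)=-h(|y|)\,y/|y|^2$, where
$$
h(r)=h_0r^2/r_0^2\quad(r\le r_0),\qquad h(r)=h_0\min\{2,\,1+2h_0\log(r/r_0)\}\quad(r\ge r_0).
$$
With $r=|y|$, we have $r^2Q=h^2-2rh'-2(B-2)h\le h^2-2rh'$. For $r<r_0$, this gives $Q\le-3h_0/r_0^2\le-\Lambda^{-3}/20$. For $r_0<r<r_0e^\Lambda$, we have $2rh'=4h_0^2\ge h^2$, so $Q\le0$. For $r>r_0e^\Lambda$, we have $Q\le4h_0^2/r^2\le e^{-2\Lambda}$. ∎

**Proposition 4.7.** *If $\Lambda$ is large and $1+T\ge(1+C\alpha)\Phi_1$, then $\rho$ is achievable.*

*Proof.* If $B=1$, this is (4.9). If $\rho<\alpha$, then $v_1\le v_B\le Bv_1/(1-\alpha)$, so $\Phi_B\le\Phi_1/(1-\alpha)$ and (4.9) again applies. Assume from now on that $B\ge2$ and $\rho\ge\alpha$.

*The gain.* Take $(w,V)$ from Lemma 4.5 with $d=1$, and let $p$ be an independent uniform unit vector in $\mathbb R^B$. Put
$$
\Pi=I-pp^T,\qquad \mu=\Lambda^{13}\sqrt w,\qquad D=\Pi+\mu\,pp^T .
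$$
Since $\Phi_1\ge\alpha\Lambda/B$, Lemma 4.5(a) gives $1+2\log\mu\le(1+C\alpha)\Phi_1$. So this gain satisfies $I\preceq D\preceq\kappa I$.

*The denoiser.* For $y=Dx+z$, write $y_1=p^Ty=\theta_1+z_1$, where $\theta_1=\mu\,p^Tx$ and $z_1=p^Tz$. Let $\zeta\sim N(0,1)$ be independent of everything else, and set
$$
\tilde y=\Pi y+\big(y_1/\mu+\sqrt{1-\mu^{-2}}\,\zeta\big)p .
$$
Given $(p,w)$, the vector $\tilde z=\tilde y-x$ is standard Gaussian. Hence $\tilde z$ is independent of $(p,w)$. Also $\Pi\tilde z=\Pi z$. Define two estimates and a switch:
$$
\eta_{\rm off}=\eta_V(y_1)\,p,\qquad \eta_{\rm on}=y+\Pi\psi(\tilde y),\qquad
s=\chi(|\Gamma y|-\Lambda),\quad \Gamma=\Pi+\frac{\Lambda^6}{\mu}\,pp^T .
$$
The denoiser is $\eta_D(y)=s\,\mathbb E_\zeta\eta_{\rm on}+(1-s)\,\eta_{\rm off}$. It is unchanged when $p$ is replaced by $-p$, so it depends only on $y$ and $D$. It is Lipschitz, uniformly in $D$, because its ingredients are and $\eta_{\rm on}-\eta_{\rm off}$ is bounded on $\{s<1\}$.

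Let $L_{\rm on}$ and $L_{\rm off}$ be the squared errors of the two estimates. By convexity,
$$
\bar R(x)\le\mathbb E[sL_{\rm on}+(1-s)L_{\rm off}].
$$
We have
$$
L_{\rm off}=(\eta_V(y_1)-\theta_1)^2+|\Pi x|^2,\qquad
L_{\rm on}=|z|^2+2\tilde z^T\Pi\psi(\tilde y)+\psi(\tilde y)^T\Pi\psi(\tilde y).
$$
The matrix $\Pi$ is independent of $\tilde z$ and has mean $(1-1/B)I$. Gaussian integration by parts therefore gives
$$
\mathbb EL_{\rm on}=B+(1-1/B)\,\mathbb E\,Q(x+\tilde z). \tag{4.10}
$$
Let $r=|x|$ and $x'=\Pi x+\Lambda^6(p^Tx)p$. Then $r\le|x'|\le\Lambda^6r$ and $|\Gamma y-x'|\le|z|$.

*Small blocks, $r\le\Lambda^{-6}$.* Here $s>0$ forces $|z|>\Lambda-1$. Since $L_{\rm on}\le(|z|+1)^2$, we get $\mathbb E\,sL_{\rm on}\le e^{-2\Lambda}$. Apply Lemma 4.5 conditionally on $p$, and use $1+c=B/\rho$ and $c\ge1$. This gives
$$
\bar R(0)\le\alpha^3e^{-\Lambda}+e^{-2\Lambda},\qquad
\bar R(x)\le1+c'+\alpha^3e^{-\Lambda}+\Lambda^{-12}+e^{-2\Lambda}\le\frac B\rho-\frac\alpha2. \tag{4.11}
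$$

*Other blocks, $r>\Lambda^{-6}$.* Since $V\le2\Lambda$, we have $\tau+1\le\Lambda$. So (4.7) gives $L_{\rm off}\le z_1^2+\theta_1^2\,1\{|y_1|\le\Lambda\}+r^2$. As $z_1^2\le L_{\rm on}$, it follows that
$$
\bar R(x)\le\mathbb EL_{\rm on}+\mathbb E\Delta,\qquad \Delta=1\{s<1\}\big(r^2+\theta_1^2\,1\{|y_1|\le\Lambda\}\big).
$$
On $\{s<1\}$ we have $r\le|x'|\le\Lambda+1+|z|$. Hence $\Delta\le2(\Lambda+1+|z|)^2$, and the event $|z|>\Lambda$ contributes at most $e^{-2\Lambda}$ to $\mathbb E\Delta$. On the event $|z|\le\Lambda$,
$$
\Delta\le1\{|x'|\le3\Lambda\}\big(r^2+4\Lambda^2\,1\{|\theta_1|\le2\Lambda\}\big).
$$
The right side vanishes if $r>3\Lambda$. If $r\le3\Lambda$, we use the bound $\mathbb P(|p^Tx|\le t)\le Ct/r$, which holds for $B\ge2$. The right side then has mean at most
$$
r^2\,\mathbb P(|p^Tx|\le3\Lambda^{-5})+4\Lambda^2\,\mathbb P(|p^Tx|\le2\Lambda^{-12})\le Cr\Lambda^{-5}+C\Lambda^{-10}/r\le C\Lambda^{-4}.
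$$
In the same range of $r$, we have $\mathbb P(|x+\tilde z|<5\Lambda)\ge1/2$. So (4.10) and Lemma 4.6 give $\mathbb EL_{\rm on}\le B+e^{-2\Lambda}-\Lambda^{-3}/80$, which absorbs the term $C\Lambda^{-4}$. For $r>3\Lambda$ they give $\mathbb EL_{\rm on}\le B+e^{-2\Lambda}$. In both cases,
$$
\bar R(x)\le B+2e^{-2\Lambda}. \tag{4.12}
$$

By (4.11) and (4.12), the left side of (4.1) is at most
$$
B\delta-\min\{\alpha\epsilon/2,\,Be^{-\Lambda}\}+\alpha^3e^{-\Lambda}+3e^{-2\Lambda}.
$$
Since $\epsilon\ge\alpha\delta\ge\alpha e^{-\Lambda}$, this is less than $B\delta$ for $\alpha<1/4$ and large $\Lambda$. ∎

#### 4.2.5. Phase transition behavior

Let $\rho_\pm$ solve $\Phi_d(\delta,\rho_\pm)=(1+C'\alpha)^{\pm1}(1+T)$, where $C'$ exceeds the constants above. Since $\Lambda\ge\log(1/\delta)$ and $\Lambda^2\ge\Phi_d$, the values of $\Lambda$ at $\rho_\pm$ tend to infinity as $\kappa/\delta\to\infty$.

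By (4.9) or Proposition 4.7, $\rho_-$ is eventually achievable. By Proposition 4.3, eventually no $\rho\ge\rho_+$ is achievable, even with a denoiser that knows $G$. Letting $\alpha\to0$ proves Theorem 3.1. ∎

*Proof of Corollary 3.2.* We use $2\Lambda-v_d\ge2\log(1/\delta)$. In (i), this forces $\rho\to0$, so that $v_d\sim d\rho/B$ and $\Lambda\sim\log(1/\delta)$.

In (ii), it gives $v_d\le ad+o(1)$. Moreover, $v_d\to ad$ along any subsequence on which $\rho$ stays away from one. So $\rho$ tends to the root of $v_d=ad$ in $(0,1)$ if there is one, and to $1$ otherwise.

In (iii), we have $\rho\to1$ and $\Lambda\sim\log\frac1{1-\rho}$. Then $\Phi_B\sim\Lambda^2/B$, and $\Phi_1\sim2\Lambda\log\frac B{B-1}$ for $B\ge2$. ∎

### 4.3. Proof of Theorem 3.4

With one row class, (3.1) is the SE of the posterior mean denoiser, so $\rho^{\rm c}\ge\rho^*$. For the converse, we show that near $\rho=1$ every design behaves like one whose gains do not depend on the row.

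Fix $\nu>1/\log\frac B{B-1}$. Since $B\ge3$, we have $\nu>2$. Suppose that, along a sequence $\kappa\to\infty$, some design succeeds for all $G$ at some $\rho\ge1-\kappa^{-\nu}$. As $G$ may have an atom at zero, we may assume that $\rho=1-\kappa^{-\nu}$. Put $K=\kappa^2$, $d=1$, and $q=g/\alpha$, with $\lambda$ and $\ell$ as in (4.3). Then
$$
\ell\sim2(1-\alpha)\nu\log\kappa,\qquad Kq\ell\to0 . \tag{4.13}
$$

*An effective gain.* Define $\Psi_0(\phi)_i=B^{-1}\,\mathbb E\,\mathrm{tr}[W_i\Sigma(\phi)^{-1}]$, so that $\sum_i\pi_i\Psi_0(\phi)_i/\phi_i=1$. Let $d_H$ be Hilbert's projective metric. For positive vectors, it is
$$
d_H(\phi,\phi')=\log\max_{i,j}\frac{\phi_i\phi_j'}{\phi_i'\phi_j}.
$$
Birkhoff's theorem [20] states that a positive linear map whose image has $d_H$-diameter at most $L$ contracts $d_H$ by the factor $\tanh(L/4)$.

The map $\phi\mapsto\Sigma(\phi)^{-1}$ takes values in the cone of bounded positive semidefinite random matrices. It is order preserving and homogeneous of degree one, so it does not expand $d_H$. The linear map $X\mapsto(\mathbb E\,\mathrm{tr}\,W_iX)_i$ on this cone has image of diameter at most $2\log K$. Hence $\Psi_0$ contracts $d_H$ by the factor $(K-1)/(K+1)$, and it fixes a ray. Let $\bar\phi$ be the point on this ray with $\sum_i\pi_i/\bar\phi_i=1$. Put $S=\log\Sigma(\bar\phi)_{11}\in[0,T]$.

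*A necessary condition for success.* Fix $u$. Take $G$ as in (4.3) with $H_{u+\alpha}$ in place of $H_u$. Choose $s$ so that $(1-q)s/(1+s)=1-q'$, where $q'=(1+\alpha)q$. Revealing whether a block came from the Gaussian component can only reduce the error covariance. The other two components lie on the line through $e_1$. So for $\Sigma\succeq I$,
$$
\mathcal E(\Sigma)\succeq\epsilon(1-q')\Sigma^{-1}+\epsilon q\,\tilde b(\Sigma)\,\frac{e_1e_1^T}{\Sigma_{11}},\qquad
\tilde b(\Sigma)=\min\{b_{u+\alpha}(\Sigma^{1/2}),\,\ell\}.
$$
If $\sum_i\pi_i/\phi_i=1$, then $I\preceq\Sigma(\phi)\preceq KI$, and therefore
$$
\Psi(\phi)_i\ge\tilde\Psi(\phi)_i:=\rho(1-q')\Psi_0(\phi)_i+\frac{\rho q}{B}\,\mathbb E\Big[\tilde b(\Sigma(\phi))\frac{(W_i)_{11}}{\Sigma(\phi)_{11}}\Big].
$$
As a function of $(\pi_i/\phi_i)_i$, the map $\tilde\Psi$ is continuous and positive on the closed simplex. Apply Brouwer's theorem to the normalization of $(\pi_i/\tilde\Psi_i)_i$. This gives a normalized $\phi$ and a number $m>0$ with $\tilde\Psi(\phi)=m\phi$.

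If $m\ge1$, then $\Psi(\phi)\ge\phi$. Since $\Psi$ is order preserving, all iterates of (3.1) would stay above $\phi$. Thus $m<1$. Multiplying $\tilde\Psi(\phi)_i=m\phi_i$ by $\pi_i/\phi_i$ and summing over $i$, we get
$$
\mathbb E\,\tilde b(\Sigma(\phi))\le B(g+q')/q=B(1+2\alpha). \tag{4.14}
$$

*Comparison with the effective gain.* Since $e_1e_1^T/\Sigma_{11}\preceq\Sigma^{-1}$, the second term of $\tilde\Psi(\phi)_i$ is at most $\rho q\ell\,\Psi_0(\phi)_i$. Hence $d_H(\phi,\Psi_0(\phi))\le2q\ell$. By the contraction property and (4.13), we eventually have $d_H(\phi,\bar\phi)\le2Kq\ell\le\alpha$, uniformly in $u$. The two vectors have the same normalization, so $|\log\Sigma(\phi)_{11}-S|\le\alpha$. Lemma 4.1 now gives
$$
\tilde b(\Sigma(\phi))\ge
\begin{cases}(1-4\alpha)\,\ell\,e^{S-u},&S\le u,\\[2pt] 1-2Je^{u-S}/\ell,&S>u.\end{cases}
$$
Together with (4.14), this is (4.4) with $d=1$ and $c_0=B(1+2\alpha)-1$. The variable $S$ does not depend on $u$, so Lemma 4.2 applies. It gives
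$$
\log\frac{c_0+f(T)}{c_0}\le(1+C\alpha)\frac T\ell,\qquad 1-f(T)=a(T)\le\frac C\ell .
$$
Let $\kappa\to\infty$ using (4.13), and then let $\alpha\to0$. We obtain $\log\frac B{B-1}\le1/\nu$, which contradicts the choice of $\nu$. ∎
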